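# Adaptive estimation for spatially varying coefficient models with an unknown error field: a necessary and sufficient condition on the design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study spatially varying coefficient models on a regular grid of dimension at most three, with twice continuously differentiable coefficients and bounded fixed covariates whose local sample autocovariances have a nondegenerate limit. The errors form a stationary field that is mixing, at no specified rate, and has bounded Fisher information for shifts. Its joint law is otherwise unknown. We prove that one estimator of the kernel-smoothed coefficients can attain the known-law local asymptotic minimax risk for all such fields if and only if the periodograms of the covariates are uniformly integrable. When the design splits into a nondegenerate uniformly integrable part with convergent autocovariances and a spectrally concentrated part, we also find the exact bound. One estimator extracts all the information in the first part under every error field, and no estimator does better throughout a neighborhood of any field. The same results hold for linear regression.

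**Keywords:** adaptive estimation; local asymptotic normality; periodogram; spatially varying coefficient models; stationary random fields

**Mathematics Subject Classification:** 62G05, 62G20, 62M40

## 1. Introduction

Regression relations in spatial data often drift across the study region, and the errors at neighboring sites are seldom independent or Gaussian. Take $n=N^d$ sites $i\in\{1,\dots,N\}^d$ with positions $u_i=i/N$, and consider the spatially varying coefficient model

$$y_i=\beta_0(u_i)+x_i^\top\beta(u_i)+\varepsilon_i, \tag{1.1}$$

where the covariates $x_i\in\mathbb R^p$ are fixed and may depend on $N$. The cases $d=1,2,3$ cover temporal, spatial and spatiotemporal data. Geographically weighted regression [1] fits (1.1) by local least squares. For independent errors, Liu and Cui [2] replaced least squares by an estimated likelihood, with the aim of doing as well as if the error density were known. We ask when this aim can be met if the whole joint law of the error field is unknown.

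For independent errors the theory is well developed. Stone [3] and Bickel [4] constructed adaptive estimators of location and regression parameters. Linton and Xiao [5] treated nonparametric regression, and Chen et al. [6] treated varying coefficient models. Recently, Young et al. [7] allowed the error distribution to depend on the covariates, still with independent observations.

For dependent errors there are two main approaches. The first leaves the autocovariances unspecified and aims at the accuracy of generalized least squares. It describes the design by the regression spectrum of Grenander [8], and includes the estimators of Hannan [9] and Hidalgo [10]. The second exploits non-Gaussianity, but assumes that a parametric transformation produces independent innovations. Examples are Steigerwald [11], Drost et al. [12], Hallin et al. [13] and Robinson [14, 15]. Neither approach decides whether full efficiency is possible when the dependence has no prescribed form.

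We answer this question for stationary mixing fields with bounded Fisher information, and for bounded designs with convergent, nondegenerate sample autocovariances. *Adaptation is possible exactly when the periodograms of the covariates are uniformly integrable* (Theorem 2.3). The regression spectrum does not determine the answer: two designs can have the same white spectrum while one allows adaptation and the other does not. Theorems 2.1 and 2.2 give the exact bound for designs that fail the condition, provided that their uniformly integrable part also has convergent, nondegenerate autocovariances. Only that part of the design can be relied on.

Several ingredients are borrowed. The estimator combines score matching [16, 17], exponential weighting of unbiased risk estimates [18], and Le Cam's one-step method [19]. The normal limit uses Stein's method, as in work on conditionally centered fields [20]. The decomposition of the design is the subsequence splitting of Kadec and Pełczyński [21]. The lower bound is built in successive layers, as are the counterexamples in [22, 23].

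Section 2 presents the estimator and the theorems. Section 3 gives examples, and Section 4 concludes. The regularity conditions and the proofs are collected in Appendix A.

## 2. Adaptive estimation method

Fix an interior point $u_0$, a kernel $K$ supported on $\mathcal C=[-1,1]^d$ and a bandwidth $h$. Put

$$L=Nh,\qquad m=L^d=nh^d,\qquad t_i=(u_i-u_0)/h,\qquad W=\{i:t_i\in\mathcal C\},\qquad \nu=\int K^2 .$$

We assume $m\to\infty$ and $mh^4=O(1)$, which includes the usual choice $h\asymp n^{-1/(d+4)}$. The target is the centering of the local linear estimator,

$$\beta_h=\int K(t)\beta(u_0+ht)\,dt .$$

Estimators are thus compared at equal smoothing bias.

An *array* $w$ is a finitely supported function on $\mathbb Z^d$, which may depend on $N$. We write $\|w\|$, $|w|_1$ and $|w|_\infty$ for its $\ell^2$, $\ell^1$ and maximum norms, and $\mathcal Fw(\omega)=\sum_kw_ke^{\mathrm ik\cdot\omega}$. Integrals in $\omega$ use normalized Lebesgue measure on the torus. The shifts are $(T^ke)_i=e_{i+k}$, and $\partial_w=\sum_iw_i\,\partial/\partial e_i$. A *test function* is a bounded $C^1$ function of finitely many coordinates with bounded gradient.

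**The error fields.** Let $\mathcal P$ be the class of stationary laws $P$ on $\mathbb R^{\mathbb Z^d}$ with two properties. First, $P$ is mixing in the sense of ergodic theory: $\operatorname{Cov}(F,G\circ T^k)\to0$ as $|k|\to\infty$ for all $F,G\in L^2(P)$. Second, its Fisher information is bounded: for some $B=B(P)<\infty$,

$$|E\,\partial_wF(\varepsilon)|\le B\|w\|\,\|F(\varepsilon)\|_2\quad\text{for all arrays }w\text{ and test functions }F. \tag{2.1}$$

No moments, symmetry or mixing rate are assumed. For independent errors, (2.1) is finiteness of the usual Fisher information.

By the Riesz representation theorem, there are scores $s_i=s_0\circ T^i\in L^2(P)$ such that $S(w)=\sum_iw_is_i$ satisfies

$$E\,\partial_wF=E\,S(w)F,\qquad \|S(w)\|_2\le B\|w\| . \tag{2.2}$$

The bound shows that the field $(s_i)$ has a spectral density $j\le B^2$. We call $j$ the *Fisher spectrum* and write

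$$\langle w,w'\rangle_j=E\,S(w)S(w')=\int\mathcal Fw\,\overline{\mathcal Fw'}\,j\,d\omega .$$

Vector-valued arrays are treated componentwise.

**The designs.** A sequence of arrays with $\|w\|=O(1)$ is *diffuse* if its periodograms $|\mathcal Fw|^2$ are uniformly integrable, that is,

$$\lim_{M\to\infty}\limsup_{N\to\infty}\int_{|\mathcal Fw|>M}|\mathcal Fw|^2\,d\omega=0 .$$

It is *concentrated* if $\|\mathcal Fw\|_1\to0$.

Let $x$ denote the covariate array, set to zero outside $W$. We call $x$ *stable* if, for every lag $k$ and every continuous $g$,

$$\frac1m\sum_ig(t_i)x_ix_{i+k}^\top\to\Gamma(k)\int_{\mathcal C}g,\qquad\Gamma(0)\text{ positive definite}. \tag{2.3}$$

To define the estimator, suppose that $x=x^\flat+x^\sharp$ on $W$, where $x^\flat/\sqrt m$ is diffuse, $x^\sharp/\sqrt m$ is concentrated, and $x^\flat$ is stable. For a diffuse design, $x^\flat=x$. By Lemma A.2, the limiting autocovariances of $x^\flat$ have a matrix spectral density $f^\flat$, and the matrix

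$$\mathcal I=\int f^\flat(\omega)j(\omega)\,d\omega \tag{2.4}$$

is positive definite. Put $v_i=K(t_i)x_i/\sqrt m$ and $v_i^\flat=K(t_i)x_i^\flat/\sqrt m$. Let $\Pi_M$ be the Euclidean projection onto the convex set of arrays $z$ supported in $W$ with $\|\mathcal Fz\|_\infty\le M$.

**Step 1: pilot estimate.** Let $X_i=(x_i^\top,(t_i\otimes x_i)^\top)^\top$. Let $U$ be the matrix with rows $X_i^\top/\sqrt m$, $i\in W$, and define $U^\flat$ likewise from $x^\flat$. Let $(\check c,\check\theta)$ minimize $\sum_{i\in W}\log\cosh(y_i-c-X_i^\top\theta)$.

Take $Z=\Pi_MU^\flat$, with $M$ the least positive integer for which $\|Z-U^\flat\|_{\rm op}\le\sigma_{\min}(U^\flat)/2$. Find the zero of

$$H(\theta)=m^{-1/2}\sum_{i\in W}Z_i\tanh(y_i-X_i^\top\theta)$$

nearest to $\check\theta$, using $\check\theta$ if there is none. Round it to the grid of mesh $m^{-1/2}$. Call the result $\tilde\theta$, and call its first $p$ coordinates $\tilde\beta$.

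**Step 2: candidate scores.** List all pairs $(\varphi_a,M_a)$, $a=1,2,\dots$, consisting of a positive integer $M_a$ and a finite sum

$$\varphi_a(e)=\sum_r\alpha_r\cos(\lambda_r\cdot e+\vartheta_r)$$

with rational parameters. By inserting zero functions in the list, arrange that $M_a$, $\sum_r|\alpha_r|$ and each $|\lambda_r|_1$ are at most $a$, and that each $\lambda_r$ is supported in $[-a,a]^d$. For one component $q$ of $v^\flat$, define

$$z^a=\Pi_{M_a}q,\qquad V^a(e)=\sum_iz_i^a\varphi_a(T^ie).$$

**Step 3: weighting.** Put $\tau=|q|_\infty+m^{-1/4}$, $A=\max\{2,\lceil\log(1/\tau)\rceil\}$ and $\Lambda=\{1,\dots,\lceil\sqrt L\rceil\}^d$. For $a\le A$, let

$$C^a(e)=\frac1{|\Lambda|}\sum_{k\in\Lambda}\{(V^a)^2-2\partial_qV^a\}(T^ke),\qquad \pi_a=\frac{\exp(-AC^a)}{\sum_{a'\le A}\exp(-AC^{a'})},$$

$$\bar\pi_a=\frac1{|\Lambda|}\sum_{k\in\Lambda}\pi_a\circ T^{-k},\qquad \hat S_q=\sum_{a\le A}\bar\pi_aV^a . \tag{2.5}$$

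Stack the $p$ statistics $\hat S_q$ into a vector $\hat S$. It uses only sites within distance $o(L)$ of $W$.

**Step 4: update.** Let $\tilde e_i=y_i-X_i^\top\tilde\theta$. Let $\hat{\mathcal I}$ have columns $\{\hat S(\tilde e+v^{(l)})-\hat S(\tilde e)\}/\nu$, where $v^{(l)}$ is the $l$th component of $v$. Set

$$\hat\beta=\tilde\beta+m^{-1/2}\hat{\mathcal I}^{-1}\hat S(\tilde e), \tag{2.6}$$

with $\hat\beta=\tilde\beta$ if $\hat{\mathcal I}$ is singular.

The starting point of the theory is local asymptotic normality in diffuse directions.

**Proposition 2.1.** *Let $P\in\mathcal P$, and let $w$ be diffuse with $|w|_\infty\to0$ and $\langle w,w\rangle_j\to I$. Let $P_w$ be the law of the entire field $\varepsilon+w$. Then, under $P$,*

$$\log\frac{dP_w}{dP}=S(w)-\frac I2+o_P(1),\qquad S(w)\xrightarrow{D}N(0,I).$$

Fix twice continuously differentiable surfaces $\beta_0^\circ,\beta^\circ$, and consider their local perturbations

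$$(\beta_0,\beta)(u)=(\beta_0^\circ,\beta^\circ)(u)+m^{-1/2}(g_0,g)\big((u-u_0)/h\big). \tag{2.7}$$

Conditions 1)–3) of Appendix A require a smooth kernel, $d\le3$, the above bandwidths and a bounded stable design. Condition 4) is the split $x=x^\flat+x^\sharp$ with $x^\flat$ stable.

**Theorem 2.1.** *Assume conditions 1)–4). For every $P\in\mathcal P$ and every sequence (2.7) with $(g_0,g)$ bounded in $C^2$, the estimator (2.6) satisfies*

$$\sqrt{nh^d}\,(\hat\beta-\beta_h)\xrightarrow{D}N(0,\nu\,\mathcal I^{-1}),\qquad\hat{\mathcal I}\xrightarrow{P}\mathcal I .$$

To discuss optimality, use the loss $\ell(z)=1-e^{-|z|^2/2}$. Its Gaussian risk

$$\Phi(\Sigma)=E\,\ell(N(0,\Sigma))=1-\det(I_p+\Sigma)^{-1/2}$$

is strictly increasing in the matrix order. With $g_0=0$ in (2.7), the local maximum risk of an estimator $\bar\beta$ is

$$R_N(\bar\beta,P,\rho)=\sup_{\|g\|_{C^2}\le\rho}E\,\ell\big(\sqrt m(\bar\beta-\beta_h)\big).$$

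Let $R_N^*(P,\rho)$ be its infimum over all estimators, including those that use $P$, $\beta_0^\circ$ and $\beta^\circ$. We call $\bar\beta$ *adaptive* if

$$\lim_{\rho\to\infty}\limsup_{N\to\infty}\{R_N(\bar\beta,P,\rho)-R_N^*(P,\rho)\}=0\quad\text{for every }P\in\mathcal P .$$

**Theorem 2.2.** *Assume conditions 1)–3), and let $P\in\mathcal P$. Suppose that, along a subsequence, $v=v^\flat+v^\sharp$ with $v^\flat$ diffuse, $v^\sharp$ concentrated, and both supported where $t_i\in2\mathcal C$. Suppose also that $\langle v^\flat,v^\flat\rangle_j\to J_0\preceq J$, where $J$ is positive definite.*

*For every estimator $\bar\beta$ and every $\eta>0$, there are $Q\in\mathcal P$, $\rho<\infty$ and a further subsequence $N_k$ with the following properties.*

*(a) There is a stationary coupling of $\varepsilon\sim P$ and $\varepsilon'\sim Q$ in which $\varepsilon'_0-\varepsilon_0$ is bounded, has mean zero and has variance at most $\eta$. The Fisher spectrum of $Q$ satisfies $j_Q\le j$ and $\int(j-j_Q)\le\eta$.*

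*(b) $R_{N_k}(\bar\beta,Q,\rho)\ge\Phi(\nu^2J^{-1})-\eta$ for all $k$.*

*(c) If $\varepsilon_0$ is bounded, then $j_Q=j$. In this case, knowledge of $Q$ and $(\beta_0^\circ,\beta^\circ)$ allows the data at size $N_k$ to be transformed into data with error law $P$, outside a boundary strip of width $o(N_k)$. The total variation error tends to zero uniformly over bounded sets of $g$.*

Under condition 4), one can take $J=\nu\mathcal I$. The bound in (b) is then exactly the limiting risk of (2.6) at $P$, up to $\eta$. Part (c) shows that, near bounded fields, the concentrated part of the design is lost through ignorance of the law. This leads to the main result.

**Theorem 2.3.** *Under conditions 1)–3), an adaptive estimator exists if and only if $x/\sqrt m$ is diffuse. If it is, (2.6) with $x^\flat=x$ is adaptive. If it is not, every estimator fails to adapt at some bounded, mean-zero field in $\mathcal P$.*

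**Theorem 2.4.** *Consider the linear model $y_i=x_i^\top\beta+\varepsilon_i$ on $\{1,\dots,N\}^d$, for any $d\ge1$. Set $\mathcal C=[0,1]^d$, $t_i=u_i$, $L=N$, $m=n$, $K=\nu=1$ and $\beta_h=\beta$. Restrict $g$ in (2.7) to constants, and read $2\mathcal C$ as $[-2,2]^d$. Then Theorems 2.1–2.3 hold without conditions 1) and 2). In Steps 1–4, use $X_i=x_i$ and remove a boundary strip of width $o(N)$ from $W$.*

## 3. Examples

**Example 1. (Error fields)** Independent errors with Fisher information $I$ have $j\equiv I$. For a diffuse design this gives $\mathcal I=I\,\Gamma(0)$, the form of information in [2]. A Gaussian field with spectral density $f_\varepsilon$ bounded away from zero has $j=1/f_\varepsilon$, and (2.4) becomes Hannan's information.

For any field in $\mathcal P$ with a spectral density $f_\varepsilon$, (2.2) shows that the cross-spectrum of $s$ and $\varepsilon$ equals one. Hence $j\ge1/f_\varepsilon$. The class $\mathcal P$ also contains the sum of an arbitrary mixing field and an independent i.i.d. nugget with finite Fisher information. This follows by conditioning on the first summand in (2.1).

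**Example 2. (Unbounded gain)** Let $\zeta$ be a centered stationary Gaussian field with unit variance, spectral density bounded away from zero, and correlation $r$ between sites $0$ and $k$. Multiply its coordinates by independent random signs to obtain $\varepsilon$. These errors are uncorrelated and marginally $N(0,1)$. Least squares, generalized least squares and marginal likelihood therefore coincide.

Conditioning on the signs gives (2.1), and sign symmetry makes $j$ constant. For $\varphi=\varepsilon_0(\varepsilon_0^2-\varepsilon_k^2)$ we have $E\,\partial\varphi/\partial\varepsilon_0=2$ and $E\varphi^2=12(1-r^2)$. Thus $j\ge1/\{3(1-r^2)\}$. For a diffuse design, the asymptotic variance of (2.6) is at most $3(1-r^2)$ times that of these three methods.

**Example 3. (Diffuse designs)** Let $x_i=\Psi(T^i\xi)$, where $\xi$ is an i.i.d. field independent of the errors. Assume that $\Psi$ is bounded, with mean zero and nonsingular covariance. Long memory is allowed.

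Conditioning $\Psi$ on a large box approximates $x$ in mean square by a centered, finitely dependent field. The periodogram of that field has a bounded second moment. Consequently,

$$\sup_NE\int(|\mathcal Fx|/\sqrt m-M)_+^2\,d\omega\to0\quad\text{as }M\to\infty .$$

Also, (2.3) holds in probability. By Markov's inequality, there are sets of designs of probability at least $1-\eta-o(1)$ from which every selected sequence is diffuse and stable. Theorem 2.1 therefore holds unconditionally with $x^\flat=x$.

**Example 4. (Concentrated designs)** Constants and finite sums of sinusoids are concentrated. So is every bounded covariate whose mean squared difference between adjacent sites of $W$ tends to zero, because its spectral mass moves to the origin. This includes continuous functions of position. For such designs, $J$ in Theorem 2.2 can be arbitrarily small. Taking $x_i\equiv1$ shows that an intercept surface cannot be estimated adaptively.

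**Example 5. (Same spectrum, opposite answers)** Let $d=1$. Independent random signs give a diffuse design in the sense of Example 3, with $\Gamma(k)=1\{k=0\}$. Now draw one block of signs of length $l\to\infty$, with $l=o(L)$, and repeat it periodically. The limit $\Gamma$ is unchanged.

Up to a negligible boundary term, however, $\mathcal Fx/\sqrt m$ is now an $L^2$-bounded function times a normalized Dirichlet kernel in $l\omega$. It tends to zero in measure and is bounded in $L^2$, so the design is concentrated. Replicating a randomized layout in this way destroys adaptivity.

## 4. Concluding remarks

For bounded stable designs and errors in $\mathcal P$, uniform integrability of the design periodogram decides whether the joint error law can be left unknown at no asymptotic cost. When the diffuse part of the design is stable, its information (2.4) is the most that can be guaranteed.

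The convergence in Theorem 2.1 holds for each fixed error law and is not claimed to be uniform over $\mathcal P$. The estimator was built to establish attainability, and we have not studied its finite-sample behavior. Irregularly spaced sites and data-driven bandwidths are not covered.

## A. Appendix

The regularity conditions are as follows.

1) $K\in C^2(\mathbb R^d)$ is even, integrates to one, is positive in the interior of $\mathcal C$ and vanishes elsewhere.

2) $d\le3$, $u_0\in(0,1)^d$, $m\to\infty$, $mh^4=O(1)$, and $\beta_0^\circ,\beta^\circ$ are $C^2$.

3) The covariates are bounded uniformly in $i$ and $N$, and $x$ is stable.

4) $x=x^\flat+x^\sharp$ with both parts supported in $W$, $x^\flat/\sqrt m$ diffuse, $x^\sharp/\sqrt m$ concentrated, and $x^\flat$ stable.

Constants $C$ do not depend on $N$. Total variation distance is the supremum of differences of probabilities. We use two classical results.

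**(F1)** (Hájek–Le Cam; see [19].) Suppose that experiments indexed by $\theta\in\mathbb R^p$ are locally asymptotically normal with positive definite information $J$. For each $\eta>0$, some finitely supported prior has Bayes risks, for estimating $\nu\theta$ under $\ell$, with lower limit at least $\Phi(\nu^2J^{-1})-\eta$.

**(F2)** ([24].) For i.i.d. errors with finite Fisher information, the conclusion of Proposition 2.1 holds whenever $|w|_\infty\to0$ and $\|w\|$ converges, with no diffuseness assumption.

**Lemma A.1.** *Let $P\in\mathcal P$ and $\varphi\in L^2(P)$.*

*(a) $\|\sum_iz_i\varphi\circ T^i\|_2\le\|\mathcal Fz\|_\infty\|\varphi\|_2$. For pointwise products, $\|\mathcal F(zb)\|_r\le\|\mathcal Fz\|_r\|\mathcal Fb\|_1$ when $r=1,\infty$. Complex values are allowed.*

*(b) If $|a|_1=O(1)$ and $\|a\|\to0$, then $\sum_ia_i(\varphi\circ T^i-E\varphi)\to0$ in $L^2$.*

*(c) The total variation distance between $P_w$ and $P$ is at most $B\|w\|$.*

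*(d) $j>0$ almost everywhere.*

*Proof.* Part (a) follows from the spectral representation and Young's inequality.

For (b), let $c_k$ be the autocovariances of $\varphi\circ T^i$. The variance is at most

$$\|a\|^2\sum_{|k|\le r}|c_k|+|a|_1^2\sup_{|k|>r}|c_k| .$$

Let $N\to\infty$ and then $r\to\infty$.

For (c), (2.2) gives $|\frac d{dt}EF(\varepsilon+tw)|\le B\|w\|\sup|F|$. Test functions determine total variation.

For (d), (2.2) with $F=\tanh\varepsilon_0$ gives $|w_0|\,E\tanh'(\varepsilon_0)\le\langle w,w\rangle_j^{1/2}$. Let $\mathcal Fw$ tend in $L^2$ to the indicator of $\{j=0\}$. Then $w_0$ tends to the measure of this set, and the right side tends to zero. ∎

**Lemma A.2.**

*(a) If $d\le3$ and $\chi\in C^2$ is supported in $3\mathcal C$, the array $b_i=\chi(t_i)$ satisfies $\|\mathcal Fb\|_1\le C\|\chi\|_{C^2}$.*

*(b) A sequence $w$ is diffuse if and only if, for each $\eta>0$, there are $M$ and arrays $z$ with $\|\mathcal Fz\|_\infty\le M$ and $\limsup\|w-z\|\le\eta$.*

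*(c) If $w$ is diffuse and $w'$ is concentrated, then $\int|\mathcal Fw||\mathcal Fw'|\to0$. For arrays supported where $t_i\in2\mathcal C$, multiplication by $g(t_i)$ with $g$ continuous preserves both classes.*

*(d) Every $\ell^2$-bounded sequence supported in $W$ has a subsequence that is the sum of a diffuse and a concentrated sequence, both supported where $t_i\in2\mathcal C$.*

*(e) Assume condition 4). For continuous $g,g'$, put $w_i=g(t_i)^\top x_i^\flat/\sqrt m$ and $w'_i=g'(t_i)^\top x_i^\flat/\sqrt m$. Then $f^\flat$ exists, $\mathcal I$ is positive definite, and*

$$\lim_{M\to\infty}\limsup_N\|w-\Pi_Mw\|=0,\qquad\langle w,w'\rangle_j\to\int_{\mathcal C}g^\top\mathcal Ig' .$$

*The second limit is unchanged if $x$ replaces $x^\flat$ in $w'$.*

*Proof.* (a) Parseval's identity, applied to $b$ and its second differences, gives

$$\int(1+L^2|\omega|^2)^2|\mathcal Fb|^2\le CL^d\|\chi\|_{C^2}^2 .$$

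For $d\le3$, $\int(1+L^2|\omega|^2)^{-2}\le CL^{-d}$. Apply the Cauchy–Schwarz inequality.

(b) If $w$ is diffuse, truncate the modulus of $\mathcal Fw$ at $M$ and take a Fejér mean of high order. Conversely, $|\mathcal Fw|\le2|\mathcal F(w-z)|$ wherever $|\mathcal Fw|>2M$.

(c) By (b), the integral is at most $M\|\mathcal Fw'\|_1+\|w-z\|\|w'\|$. For smooth multipliers, the second claim follows from (a), (b) and Lemma A.1(a). For continuous ones, use uniform approximation.

(d) Pass to a subsequence along which $a(M)=\lim\int|\mathcal Fw|^21\{|\mathcal Fw|\le M\}$ exists for every integer $M$. Choose $M_N\to\infty$ so slowly that the same integral at level $M_N$ tends to $\sup_Ma(M)$. Then $\mathcal Fw\,1\{|\mathcal Fw|\le M_N\}$ has uniformly integrable squares. The remainder has $L^1$ norm at most $\|w\|^2/M_N$.

Multiply both inverse transforms by a smooth cutoff that equals one on $\mathcal C$ and is supported in $2\mathcal C$. As in (c), this preserves both properties.

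(e) By stability, some smooth cutoff $0\le\chi\le1$ supported inside $\mathcal C$ has $\limsup\|(1-\chi)w\|\le\eta$. Take $z$ from (b). Then $\chi z$ is supported in $W$, has a uniformly bounded Fourier transform, and is asymptotically within $2\eta$ of $w$. This proves the first limit.

The matrix periodogram of $x^\flat/\sqrt m$ is uniformly integrable, and its Fourier coefficients converge by stability. By the Dunford–Pettis theorem it converges weakly in $L^1$, so $f^\flat$ exists. The same argument shows that $\mathcal Fw\,\overline{\mathcal Fw'}$ converges weakly in $L^1$ to $\int_{\mathcal C}g^\top f^\flat g'\,dt$. Integrating against the bounded function $j$ gives the second limit. By (c), $x^\sharp$ contributes nothing to it. Finally, $\int f^\flat$ is positive definite and $j>0$ almost everywhere, so $\mathcal I$ is positive definite. ∎

**Proof of Proposition 2.1:** We first approximate the score. Let $w$ be diffuse, and let $w'$ be any sequence with $\|w'\|=O(1)$ and $|w'|_\infty\to0$. Given $\eta$, take $M,z$ from Lemma A.2(b). Trigonometric sums with rational parameters are dense in $L^2(P)$, so one of them satisfies $M\|\varphi-s_0\|_2\le\eta$. For $V=\sum_iz_i\varphi\circ T^i$, Lemma A.1(a) gives

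$$\limsup\|V-S(w)\|_2\le(B+1)\eta . \tag{A.1}$$

The derivative

$$\partial_{w'}V=\sum_k\sum_iz_iw'_{i+k}\,\frac{\partial\varphi}{\partial e_k}\circ T^i$$

involves finitely many $k$. By Lemma A.1(b), it differs by $o(1)$ in $L^2$ from its mean, which is $E\,S(w')V$. Also, $\sup|\partial_{w'}^2V|\le C_\varphi\|z\|\|w'\||w'|_\infty\to0$. Letting $\eta\to0$ slowly, we obtain test functions $V=V_N$ with

$$\|V-S(w)\|_2\to0,\qquad\|\partial_{w'}V-\langle w,w'\rangle_j\|_2\to0,\qquad\sup|\partial_{w'}^2V|\to0 . \tag{A.2}$$

Now take $w'=w$, and put $\phi(t)=Ee^{\mathrm itV}$. By (2.2) and (A.2),

$$\phi'(t)=\mathrm iE\,S(w)e^{\mathrm itV}+o(1)=-tI\phi(t)+o(1)$$

locally uniformly in $t$. Hence $V$ and $S(w)$ converge in law to $N(0,I)$.

Let $0\le\chi\le1$ be smooth and compactly supported, and put $G_t(z)=e^{tz-t^2I/2}\chi(z-tI)$. Then $\partial_tG_t=zG_t-IG_t'$. For a test function with $|F|\le1$, write $F_t=F(\varepsilon+(1-t)w)$. Applying (2.2) to $F_tG_t(V)$ gives

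$$\frac d{dt}E\,F_tG_t(V)=E\,F_t\{(V-S(w))G_t(V)+(\partial_wV-I)G_t'(V)\} .$$

By (A.2), this tends to zero uniformly in $F$ and $t\in[0,1]$. Integrating in $t$,

$$\sup_{|F|\le1}\big|EF(\varepsilon+w)-EF(\varepsilon)e^{V-I/2}\chi(V-I)\big|\le E\{1-\chi(V)\}+o(1).$$

The same bound therefore holds for $E|dP_w/dP-e^{V-I/2}\chi(V-I)|$, where $dP_w/dP$ is the density of the absolutely continuous part. Since $V$ is tight, taking $\chi=1$ on large intervals yields $dP_w/dP=e^{V-I/2}+o_P(1)$. ∎

For the next two lemmas assume conditions 1)–4). Put $e_i=\varepsilon_i+\beta_0^\circ(u_0)$. This field belongs to $\mathcal P$ and has the same scores as $\varepsilon$. Let

$$b_i=\chi(t_i)\{\beta_0(u_i)-\beta_0^\circ(u_0)\},$$

where the smooth cutoff $\chi$ equals one on $2\mathcal C$ and is supported in $3\mathcal C$. Let $\theta_N$ consist of $\beta(u_0)$ and $h\nabla\beta(u_0)$. By Taylor's formula and Lemma A.2(a), for $t_i\in2\mathcal C$,

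$$y_i=X_i^\top\theta_N+e_i+b_i+r_i,\qquad|r_i|\le Cm^{-1/2},\qquad|b|_\infty\le\|\mathcal Fb\|_1\le Cm^{-1/4}. \tag{A.3}$$

**Lemma A.3.** $\sqrt m(\tilde\theta-\theta_N)=O_P(1)$.

*Proof.* The Gram matrix of $U^\flat$ has a positive definite limit. The arrays $1_W/\sqrt m$ and $U-U^\flat$ are concentrated, and hence asymptotically orthogonal to $U^\flat$. It follows that the Gram matrix of $(1_W/\sqrt m,U)$ has eigenvalues bounded away from zero.

Write $\psi=\tanh$, and choose $c_*$ with $E\psi(e_0-c_*)=0$. By Lemma A.1(b), the convex criterion in Step 1, divided by $m$, has gradient $o_P(1)$ at $(c_*,\theta_N)$. Since $\psi'(z+a)\ge e^{-2|a|}\psi'(z)$, the same lemma bounds its Hessian below by a fixed positive definite matrix on the unit ball about this point, with probability tending to one. By convexity, $\check\theta-\theta_N=o_P(1)$.

The integer $M$ in Step 1 is bounded, by Lemma A.2(e). Cauchy's estimate on the strip $|\operatorname{Im}z|\le1$ gives $\sup_{\mathbb R}|\psi^{(k)}|/k!\le C$ for all $k$. Expanding in powers of $b$ and using Lemma A.1(a),

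$$\Big\|\sum_iZ_i\psi(e_i+b_i)\Big\|_2\le CM\sum_{k\ge0}\|\mathcal Fb\|_1^k=O(1).$$

The terms $r_i$ change this sum by at most $\sum_i|Z_i||r_i|=O(1)$. Thus $H(\theta_N)=O_P(m^{-1/2})$.

The Jacobian of $H$ has a bounded Lipschitz constant. By Lemmas A.1(b) and A.2(c), its value at $\theta_N$ is

$$-E\psi'(e_0)\,Z^\top U^\flat+o_P(1).$$

The choice of $M$ gives $\theta^\top Z^\top U^\flat\theta\ge\|U^\flat\theta\|^2/2$, so the leading matrix has a bounded inverse. By the inverse function theorem, with probability tending to one, $H$ has exactly one zero in a fixed small ball about $\theta_N$, at distance $O_P(m^{-1/2})$ from $\theta_N$. Since $\check\theta$ is consistent, Step 1 selects this zero. ∎

**Lemma A.4.** *Let $q$ be a component of $v^\flat$. For deterministic arrays with $\|w\|=O(1)$ and $|w|_\infty=O(m^{-1/2})$,*

$$\hat S_q(e+b+w)=S(q)+\langle q,w\rangle_j+o_P(1).$$

*Proof.* We have $|q|_\infty\to0$, since $v$ has entries $O(m^{-1/2})$ and concentrated arrays tend to zero uniformly. Hence $\tau A^c\to0$ for every $c$. Call a quantity *negligible* if it is $O(\tau A^c)$ for some fixed $c$.

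*Derivative bounds.* Write $V_k^a=V^a\circ T^k$. For $a\le A$ and arbitrary arrays $w,w'$,

$$\|V^a(e)\|_2\le A^2,\qquad\sum_{k\in\mathbb Z^d}|\partial_wV_k^a|^2\le A^6\|w\|^2,\qquad|\partial_w\partial_{w'}V_k^a|\le CA^3\|w\||w'|_\infty . \tag{A.4}$$

The last two bounds hold at every argument. The first bound is Lemma A.1(a). For the second, $\partial_wV_k^a=\sum_iz_i^a\xi_{i+k}$, where $\xi_i=\partial_w(\varphi_a\circ T^i)$ has $\|\xi\|\le A^2\|w\|$. Now use Parseval's identity and $\|\mathcal Fz^a\|_\infty\le A$. The third follows from the Cauchy–Schwarz inequality and $\|z^a\|\le\|q\|$.

Let

$$Y=\max_{a\le A}\Big\{|\Lambda|^{-1}\sum_{k\in\Lambda}(V_k^a)^2\Big\}^{1/2},$$

so that $EY(e)^2\le A^5$. Since $|\Lambda|\ge\sqrt m$, (A.4) gives, for $\|w\|\le C$,

$$|\partial_wC^a|\le CA^3\tau(1+Y),\qquad\sum_a|\partial_w\pi_a|\le2A\max_a|\partial_wC^a| . \tag{A.5}$$

*Consistency at the true errors.* Let $q^k_i=q_{i-k}$. Jensen's inequality and stationarity give

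$$E\{\hat S_q(e)-S(q)\}^2\le E\sum_a\pi_a\frac1{|\Lambda|}\sum_{k\in\Lambda}\{V_k^a-S(q^k)\}^2 .$$

Apply (2.2) to $\pi_aV_k^a$ in direction $q^k$. The right side becomes

$$ES(q)^2+E\sum_a\pi_aC^a-\frac2{|\Lambda|}\sum_{k\in\Lambda}\sum_aE\,V_k^a\,\partial_{q^k}\pi_a .$$

The last term is negligible by (A.4) and (A.5). Exponential weights satisfy $\sum_a\pi_aC^a\le\min_aC^a+(\log A)/A$, and (2.2) gives $EC^a=E\{V^a-S(q)\}^2-ES(q)^2$. Therefore

$$E\{\hat S_q(e)-S(q)\}^2\le\min_{a\le A}E\{V^a-S(q)\}^2+o(1)\to0 . \tag{A.6}$$

The final limit follows as in (A.1), using Lemma A.2(e) and the fact that every pair $(\varphi,M)$ occurs in the list.

*Linear expansion.* We have

$$\varphi_a(T^i(e+b))-\varphi_a(T^ie)=\operatorname{Re}\sum_r\alpha_r\exp\{\mathrm i(\lambda_r\cdot T^ie+\vartheta_r)\}\,\{\exp(\mathrm i\lambda_r\cdot T^ib)-1\} .$$

As an array in $i$, the last factor has a Fourier transform of $L^1$ norm at most $\exp(A\|\mathcal Fb\|_1)-1$. By Lemma A.1(a), $V_k^a(e+b)-V_k^a(e)$ is negligible in $L^2$, uniformly in $k$. By (A.4), the change in $\partial_{q^k}V_k^a$ is negligible too. Hence adding $b$ changes every translate of $C^a$ negligibly in $L^1$.

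Along the segment from $e+b$ to $e+b+w$, every translate of $Y$ changes by at most $CA^3\tau$, by (A.4). By (A.5), adding $w$ also changes the translates of $C^a$ negligibly in $L^1$. It follows that $E\sum_a|\bar\pi_a(e+b+w)-\bar\pi_a(e)|$ is negligible.

Moreover, $V^a(e+b+w)-V^a(e)-\partial_wV^a(e)$ is negligible in $L^2$, again by (A.4). Thus

$$\hat S_q(e+b+w)=\hat S_q(e)+\Delta_w+o_P(1),\qquad\Delta_w=\sum_a\bar\pi_a(e)\,\partial_wV^a(e). \tag{A.7}$$

*Identification of the slope.* Take $V$ from (A.2) for the pair $(q,w)$. Fix $\eta>0$. By (A.7) with $b=0$ and direction $\eta w$,

$$(\hat S_q-V)(e+\eta w)=(\hat S_q-V)(e)+\eta\{\Delta_w-\langle q,w\rangle_j\}+o_P(1).$$

By (A.6), $(\hat S_q-V)(e)=o_P(1)$. By Lemma A.1(c), the left side therefore exceeds any fixed level in absolute value with probability at most $C\eta+o(1)$. Since $\eta$ is arbitrary, $\Delta_w-\langle q,w\rangle_j=o_P(1)$. Combine this with (A.6) and (A.7). ∎

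**Proof of Theorem 2.1:** By Lemma A.3, with arbitrarily high probability $\tilde\theta$ lies among a bounded number of deterministic grid points within $O(m^{-1/2})$ of $\theta_N$. It suffices to prove the expansions below with $\tilde\theta$ replaced by any such deterministic sequence.

On the sites used by $\hat S$, we then have $\tilde e=e+b+w$, where $w_i=x_i^\top g_N(t_i)/\sqrt m$. Here $g_N(t)/\sqrt m$ is $\beta(u_0+ht)$ minus the fitted affine function. The functions $g_N$ are bounded in $C^2(2\mathcal C)$, and so have uniformly convergent subsequences. The part of $w$ outside $W$ has norm $o(1)$. Lemmas A.4 and A.2(e) give

$$\hat S(\tilde e)=S(v^\flat)+\mathcal I\int Kg_N+o_P(1),\qquad\hat{\mathcal I}=\mathcal I+o_P(1).$$

Since $K$ is even, $\int Kg_N=\sqrt m(\beta_h-\tilde\beta)$. Substitution in (2.6) yields

$$\sqrt m(\hat\beta-\beta_h)=\mathcal I^{-1}S(v^\flat)+o_P(1).$$

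By Proposition 2.1 and the Cramér–Wold device, $S(v^\flat)\xrightarrow{D}N(0,\nu\mathcal I)$. ∎

**Proof of Theorem 2.2:** We add to the errors a small field that masks $v^\sharp$. For bounded errors, the added field can be computed from the data by anyone who knows $Q$.

Subtract the base surfaces and restrict attention to $g=K\theta$, $\theta\in\mathbb R^p$. The data are then $v\theta$ plus errors, and the rescaled target is $\nu\theta$.

*The prior.* We have $|v^\flat|_\infty\to0$. By Proposition 2.1, the experiment observing the entire field $v^\flat\theta+\varepsilon$ is locally asymptotically normal with information $J_0$. An additional independent $N((J-J_0)\theta,J-J_0)$ observation raises the information to $J$ and cannot increase Bayes risks.

By (F1), some finitely supported prior has asymptotic Bayes risk at least $\Phi(\nu^2J^{-1})-\eta/4$ in the experiment $v^\flat\theta+\varepsilon$. Fix this prior, and let $\rho$ bound $\|K\theta\|_{C^2}$ on its support.

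*The filter.* We construct real arrays $\gamma$, supported within distance $o(L)$ of the origin, such that

$$\|\gamma\|\to0,\qquad\|\gamma*v^\sharp-v^\sharp\|\to0 . \tag{A.8}$$

Put $\alpha=\|\mathcal Fv^\sharp\|_1+1/L\to0$, $\kappa=\alpha^{-1/(4d)}$, and

$$v^*(\omega)=\sup_{|\lambda|\le\kappa/L}|\mathcal Fv^\sharp(\omega+\lambda)| .$$

Multiplication by a fixed smooth cutoff in $t_i$ leaves $v^\sharp$ unchanged. Thus $\mathcal Fv^\sharp$ is reproduced by convolution with a kernel bounded by $CL^d(1+L|\omega|)^{-d-1}$. This gives $\int v^*\le C\kappa^d\alpha$. The symmetric set $\Omega=\{v^*>\sqrt\alpha\}$ therefore has measure $O(\alpha^{1/4})$.

Let $\mathcal F\gamma$ be the Fejér mean of $1_\Omega$ of order $\lceil L/\sqrt\kappa\rceil$. It takes values in $[0,1]$, so $\|\gamma\|^2\le|\Omega|\to0$. If $|\mathcal Fv^\sharp(\omega)|>\sqrt\alpha$, the $\kappa/L$-neighborhood of $\omega$ lies in $\Omega$, and so $1-\mathcal F\gamma(\omega)\le C\kappa^{-1/2}$. The remaining frequencies contribute at most $\alpha^{3/2}$ to $\int|\mathcal Fv^\sharp|^2$. This proves (A.8). Choose $\mu=\mu_N\to\infty$ with $\mu\|\gamma\|\to0$.

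*One layer.* Let $\sigma$ be an i.i.d. Bernoulli$(p_0)$ field independent of $\varepsilon$, where $0<p_0\le1/2$ is fixed. The *word* at site $i$ consists of the next $l=\lceil(\log N)^2\rceil$ values of $\sigma$ in the first coordinate direction. A *table* is a function $\{0,1\}^l\to\mathbb R$. Given a table, let $\xi_i$ be its value on the word at $i$. For fixed $\delta>0$, define

$$D_i=[\mu(\gamma*\xi)_i]_\delta,$$

where $[\cdot]_\delta$ is truncation to $[-\delta,\delta]$. Consider data

$$y=v\theta+\varepsilon+\Psi(\sigma)+D-E_\sigma D_0, \tag{A.9}$$

where $\Psi(\sigma)$ is any fixed field determined by $\sigma$. We claim that, for all large $N$ in the subsequence, some table makes the Bayes risk of $\bar\beta$ at least $\Phi(\nu^2J^{-1})-\eta/2$.

Draw the table entries independently from $N(0,1)$. Words at two distinct sites agree with probability at most $(1-p_0)^l$, since each successive comparison involves a new coordinate. At most $(3N)^d$ words affect the data. They are therefore all distinct except with probability $o(N^{-d})$.

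The same bound applies to shared words between two independent copies of $\sigma$. When no word is shared, the two copies of $D_0$ are conditionally independent and symmetric. Hence $E(E_\sigma D_0)^2=o(N^{-d})$. By Lemma A.1(c), dropping the centering in (A.9) costs $o(1)$ in total variation. At a further cost of $o(1)$, we may replace $\xi$ by an i.i.d. $N(0,1)$ field independent of $(\varepsilon,\sigma)$.

Next replace $\xi$ by $\xi-v^\sharp\theta/\mu$. This costs at most $\|v^\sharp\theta\|/\mu\to0$. With $w=\gamma*v^\sharp\theta$, the data become

$$v^\flat\theta+\varepsilon+\Psi(\sigma)+[\mu\gamma*\xi]_\delta+\zeta,\qquad\zeta=v^\sharp\theta+[\mu\gamma*\xi-w]_\delta-[\mu\gamma*\xi]_\delta .$$

We have $|w|_\infty\le\|\gamma\|\|v^\sharp\theta\|\to0$. Since truncation is monotone and 1-Lipschitz, for large $N$,

$$E\|\zeta\|^2\le2\|v^\sharp\theta-w\|^2+2\|w\|^2\,P\{|\mu(\gamma*\xi)_0|>\delta/2\}\to0 .$$

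The array $\zeta$ is independent of $\varepsilon$, so Lemma A.1(c) allows it to be dropped.

What remains is $v^\flat\theta+\varepsilon$ plus independent noise whose law does not involve $\theta$. Its Bayes risk is at least that of the experiment $v^\flat\theta+\varepsilon$. Since $0\le\ell\le1$, the claimed bound holds on average over tables, and hence for some table.

*The field $Q$.* If $|\varepsilon_0|\le b_0$ almost surely, put $G=2b_0+6$. Otherwise put $G=0$. Let $Q$ be the law of

$$\varepsilon'_i=\varepsilon_i+G(\sigma_i-p_0)+\sum_{k\ge1}\{D_i^{(k)}-ED_0^{(k)}\} .$$

The layers are chosen inductively. At stage $k$, choose $\delta_k$ first. Then use the claim to choose $N_k>N_{k-1}$ and a table, taking for $\Psi$ the terms already constructed. Choose the $\delta_k$ so small that $2\sum_k\delta_k\le1$ and

$$2BN_k^{d/2}\sum_{k'>k}\delta_{k'}\le\min\{\eta/2,1/k\}\quad\text{for all }k. \tag{A.10}$$

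By Lemma A.1(c), applied conditionally on $\sigma$, the layers after the $k$th change the law of the sample of size $N_k$ by at most the left side of (A.10). This proves (b).

The field $\varepsilon'$ is a stationary function of the mixing pair $(\varepsilon,\sigma)$, so it is mixing. Conditioning on $\sigma$ in (2.2) shows that its scores are $E\{s_i(\varepsilon)\mid\varepsilon'\}$. Hence $Q\in\mathcal P$ and $j_Q\le j$. For every trigonometric sum $\varphi$,

$$\int j_Q\ge E\Big(2\frac{\partial\varphi}{\partial e_0}-\varphi^2\Big)(\varepsilon').$$

At the outset, fix $\varphi$ close to $s_0$ in $L^2(P)$, and then take $p_0$ and $\sum_k\delta_k$ small. The right side is then at least $\int j-\eta$, and $\operatorname{Var}(\varepsilon_0'-\varepsilon_0)\le\eta$. This proves (a).

Suppose that $\varepsilon_0$ is bounded. Then $\sigma_i=1\{\varepsilon_i'+Gp_0>G/2\}$, with a margin of at least $2$. Thus $\sigma$ and $\varepsilon$ are functions of $\varepsilon'$, and $j_Q=j$.

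Bounded local perturbations change each response by $O(m^{-1/2})$, so $\sigma$ can also be read from the data. Knowing the tables, one can subtract $G(\sigma-p_0)$ and the first $k$ layers outside a boundary strip of width $o(N_k)$. By (A.10), the remaining layers have vanishing effect. This proves (c). ∎

**Proof of Theorem 2.3:** Suppose that $x/\sqrt m$ is diffuse. Then condition 4) holds with $x^\flat=x$. By Theorem 2.1, $R_N(\hat\beta,P,\rho)\to\Phi(\nu\mathcal I^{-1})$ for every $\rho$. Proposition 2.1 and (F1), applied to $g=K\theta$ with $J=\nu\mathcal I$, give

$$\lim_{\rho\to\infty}\liminf_NR_N^*(P,\rho)\ge\Phi(\nu\mathcal I^{-1}).$$

Hence $\hat\beta$ is adaptive.

Now suppose that $x/\sqrt m$ is not diffuse. Then $v$ is not diffuse either. Otherwise Lemma A.2(c) would make $\chi x/\sqrt m=(\chi/K)v$ diffuse for every continuous cutoff $\chi$ supported inside $\mathcal C$, and these arrays approximate $x/\sqrt m$ in $\ell^2$.

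Choose a subsequence along which $\int_{|\mathcal Fv|>M_N}|\mathcal Fv|^2$ stays bounded away from zero for some $M_N\to\infty$. Split $v$ along a further subsequence by Lemma A.2(d). Then $\liminf\|v^\sharp\|>0$. The two parts are asymptotically orthogonal, so we may assume that the Gram matrix of $v^\flat$ converges to a matrix $\Sigma$ with

$$\Sigma\preceq\nu\Gamma(0),\qquad\Sigma\ne\nu\Gamma(0).$$

Let $P$ be i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$, so that $j\equiv\pi^2$. Put

$$J=\pi^2\{\Sigma+\nu\Gamma(0)\}/2,\qquad\Sigma_0=\nu\{\pi^2\Gamma(0)\}^{-1}.$$

Then $\Phi(\nu^2J^{-1})>\Phi(\Sigma_0)$. Given any estimator $\bar\beta$, apply Theorem 2.2 with $\eta$ equal to half this difference. The resulting field $Q$ is bounded and has mean zero.

If $Q$ is known, part (c) recovers data $y'$ on $W$ with error law $P$, up to vanishing total variation. Take $y'$ with the base surfaces subtracted. Let $s(z)=\pi\tan(\pi z/2)1\{|z|<1\}$, and consider the estimator

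$$\beta_h^\circ+m^{-1/2}\{\pi^2\Gamma(0)\}^{-1}\sum_iv_is(y_i').$$

By (F2), stability and Le Cam's third lemma, its rescaled error tends to $N(0,\Sigma_0)$ whenever $g$ converges uniformly on $\mathcal C$. By the Arzelà–Ascoli theorem, $\limsup_kR_{N_k}^*(Q,\rho)\le\Phi(\Sigma_0)$ for every $\rho$.

Part (b) gives $R_{N_k}(\bar\beta,Q,\rho)\ge\Phi(\Sigma_0)+\eta$ for all large $\rho$. Thus $\bar\beta$ is not adaptive. ∎

**Proof of Theorem 2.4:** Remove from $W$ a strip of width $\lceil\sqrt N\rceil+\lceil\log n\rceil+2$, so that $\hat S$ uses observed sites only. By stability, this changes $x/\sqrt n$ and $x^\flat/\sqrt n$ by $o(1)$ in $\ell^2$, so all design conditions persist.

In (A.3) we now have $b=r=0$, and $g_N=\sqrt n(\beta-\tilde\beta)$ is constant. The bandwidth and kernel conditions served only to control $b$, $r$ and $g_N$, to identify $\int Kg_N$, to make $K\theta$ an admissible perturbation, and to pass between $x$ and $v$. Each of these is now immediate.

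Lemma A.2(a) is needed only for fixed $C^\infty$ multipliers. For these, its proof works in every dimension with higher-order differences. Finally, in the converse, the known-law estimator discards the strip in Theorem 2.2(c), which changes $v$ by $o(1)$ in $\ell^2$. The preceding proofs apply with these changes. ∎
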